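\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sparse Training for Federated Learning at the Minimax Rate with Regularized Private Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) systems save bandwidth by letting each of $N$ clients upload only a fraction $\delta$ of its update per round. For convex losses with bounded stochastic subgradients, error correction pays for this with an error of order $1/\sqrt{\delta T}$ after $T$ rounds. Unbiased sparsification gives $1/\sqrt{N\delta T}$ when $N\delta\le1$. The FLARE algorithm of Greidi and Cohen weakens the dependence on $\delta$ by regularization, but its bound concerns a surrogate loss and still has $\delta$ in the leading term.

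We propose Pulling with Accumulated Consensus Errors (PACE), which applies a FLARE-type regularizer to a private model at each client. Its error on the true loss is the bound of uncompressed SGD, with the same constant, plus a term of order $1/(\sqrt N\delta T)$ when $N\delta\le1$. Neither smoothness nor similarity of the local losses is assumed. We then determine the high-dimensional minimax error under independent contractive compressors, up to an absolute constant, for every $N\ge2$, $\delta$, $T$, Lipschitz constant and noise level. The lower bound holds for arbitrary randomized protocols. We also obtain the minimax rate for strongly convex losses and an upper bound for nonsmooth, weakly convex losses.
\end{abstract}

\section{Introduction}

In FL, clients train a common model on data that stay on their devices, under the coordination of a parameter server (PS) \cite{fedavg}. The uplink is usually the scarce resource. Sparsification relieves it by restricting each message to $K$ of the $d$ coordinates, and the basic theoretical question is how the error after $T$ rounds depends on $\delta=K/d$.

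Error correction (EC) keeps the unsent coordinates and adds them to later updates \cite{seide,stich}. For convex, possibly nonsmooth losses, the analysis in \cite{ef} gives an error of order $1/\sqrt{\delta T}$ after tuning the step size. This rate was extended to many clients and functional constraints in \cite{safeef}, and to domain constraints with two-way compression in \cite{yang}. Both works describe it as optimal, on the basis of a lower bound in \cite{safeef}. With independent unbiased compressors, the standard analysis \cite{qsgd} gives $\sqrt{(1+1/(N\delta))/T}$. Greidi and Cohen \cite{flare} target extreme sparsity, such as $N=10$ and $\delta=10^{-5}$. Their FLARE algorithm pulls the local model toward the global model plus an accumulator. After tuning, their main bound has order $\delta^{-1/4}T^{-1/2}$, and it is stated for the regularized loss.

More is known in neighboring settings. For smooth losses, compression can be confined to lower-order terms \cite{sk,huang,efm}, and independent unbiased compressors reduce its cost by a factor of up to $\sqrt N$ \cite{adiana,he}. For nonsmooth losses and uncompressed messages, local steps reach accuracy $\epsilon$ with $O(1/\epsilon)$ exchanges and $O(1/\epsilon^2)$ subgradients \cite{lan,scaman,fedmls}. Compressed primal--dual methods were developed in \cite{randprox,smpm} for losses that are smooth or have an exact proximal oracle. With such oracles, sums of $N$ Lipschitz functions have complexity $N+\sqrt N/\epsilon$ for small $\epsilon$, up to logarithms \cite{ws}.

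These results leave open the cost of sparsity when a client has only one noisy subgradient and one compressed message per round. This paper determines that cost.

\subsection{Main Results}

Let $D$ bound the initial distance to a minimizer, let $\sigma^2$ bound the second moment of the stochastic subgradients, and let $G\le\sigma$ bound the norm of their means. One may always take $G=\sigma$, which is the setting of \cite{flare}.

First, we develop PACE and prove that
\begin{equation}
\E F(\hat w)-F^*\le \frac{D\sigma}{\sqrt{T+1}}+\frac{2DG}{T+1}\sqrt{\frac1\delta+\frac1{N\delta^2}} .
\label{eq:headline}
\end{equation}
The sparsity ratio has left the leading term, and the remaining penalty decreases with the number of clients.

Second, we find the minimax error. Define
\begin{equation}
\Neff=\max\Big\{1,\min\Big\{N,\frac{\sigma^2}{G^2},\frac{\sigma}{G}\sqrt{N\delta}\Big\}\Big\},\qquad
\psi(T)^2=\frac{\sigma^2}{\Neff T}+\frac{G^2}{N\delta T(1+\delta T)} .
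\label{eq:psi}
\end{equation}
For $N\ge2$ and large $d$, the best possible worst-case error is $\Theta(D\min\{G,\psi(T)\})$, with absolute constants and no logarithms. The quantity $\Neff$ measures how much of the noise reduction from having $N$ clients survives compression.

Third, we show that the minimax error for $\mu$-strongly convex losses is $\Theta(\min\{G,\psi(T)\}^2/\mu)$, and we give a stationarity guarantee for weakly convex losses. The contribution is theoretical, and we report no experiments.

\section{System Model and Problem Statement}
\label{sec:model}

Client $i\in\{1,\dots,N\}$ holds a loss $F^i$. The goal is to minimize
\[
F(w)=\avg F^i(w)
\]
over a closed convex set $\W\subseteq\R^d$, which may be $\R^d$. All nodes know a starting point $w_0\in\W$, the problem parameters, the law of a compressor $C$, and a common random string.

A \emph{protocol} runs for $T$ rounds. In each round, the PS first broadcasts a message. As in \cite{flare}, the downlink is not compressed. Each client then queries one stochastic subgradient of its loss at a point of $\W$ of its choice. Finally, it chooses a vector $v$ and uploads a scalar multiple of $C(v)$. If $C$ is Top-$K$, the upload has at most $K$ nonzero entries. After the last round, the PS outputs $\hat w\in\W$. Each choice may be any measurable function of what the node has seen.

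\noindent\textbf{Notations:} We write $i$ for a client and $t$ for a round. A bar denotes the average over clients, $\Pi$ is the Euclidean projection onto $\W$, and $F^*=\inf_\W F$. Table~\ref{tab} lists the variables of the algorithm.

\begin{table}[h]
\centering
\caption{Notations}\label{tab}
\begin{tabular}{|c||l|}\hline
$w_t$, $z_t$ & Broadcast model, auxiliary model at the PS\\\hline
$x^i_t$, $g^i_t$ & Private model, stochastic subgradient at that model\\\hline
$S^i_t$, $A^i_t$ & Decoded message, accumulator\\\hline
$\gamma$, $\tau$ & Learning rate, regularization coefficient\\\hline
$\nu$ & $1+1/(N\delta)$\\\hline
\end{tabular}
\end{table}

\section{The Pulling with Accumulated Consensus Errors (PACE) Algorithm}

\subsection{Introduction to PACE}

In EC and FLARE, a client restarts from the global model in every round. Under heavy sparsification this model is stale, so many subgradients are computed at nearly the same point. A PACE client keeps a private model that is never reset. A regularizer ties it to the global model, and the uplink carries only the disagreement between the two. The compression noise is then proportional to this disagreement, which is exactly the quantity that the regularizer penalizes.

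\subsection{Algorithm Description}

We first remove the bias of the compressor. For $y\ne0$, let $c(y)=\ip{y}{\E C(y)}/\|y\|^2$. To send $v\neq0$, a client takes a fresh Haar-distributed orthogonal matrix $U$ from the common random string and uploads $C(Uv)/c(Uv)$. The PS decodes
\begin{equation}
Q(v)=U^{\top}C(Uv)/c(Uv),\qquad Q(0)=0 .
\label{eq:Q}
\end{equation}
Rotating and rescaling in this way is an idea of \cite{drive,eden}. For Top-$K$, one can skip the rotation and let $Q$ keep $K$ uniformly random coordinates, multiplied by $d/K$.

PACE is given in Algorithm~\ref{alg}. The client step minimizes, over $x\in\W$,
\begin{equation}
\ip{g^i_t}{x}+\frac\tau2\|x-(w_t+A^i_t)\|^2+\frac1{2\gamma}\|x-x^i_t\|^2 .
\label{eq:client}
\end{equation}

\begin{algorithm}[h]
\caption{The PACE procedure}\label{alg}
\begin{algorithmic}
\State Initialize $z_0=w_0$, and $x^i_0=w_0$, $A^i_0=0$ for all $i$
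\For{$t=0,\dots,T-1$}
\State The PS broadcasts $w_t=\Pi(z_t-\bar A_t/\nu)$
\For{each client $i$ in parallel}
\State Query $g^i_t$ at $x^i_t$
\State $x^i_{t+1}=\Pi\Big(\dfrac{x^i_t-\gamma g^i_t+\gamma\tau(w_t+A^i_t)}{1+\gamma\tau}\Big)$
\State Send $S^i_t=Q(x^i_{t+1}-w_t)$ and set $A^i_{t+1}=A^i_t-\frac\delta2S^i_t$
\EndFor
\State The PS sets $z_{t+1}=\Pi\big(z_t-(\bar A_t-\bar S_t)/\nu\big)$ and $\bar A_{t+1}=\bar A_t-\frac\delta2\bar S_t$
\EndFor
\State \Return $\hat w=\frac1{T+1}\big(w_0+\sum_{t=0}^{T-1}w_t\big)$
\end{algorithmic}
\end{algorithm}

\subsection{Further Insights and Observations}

\noindent\textbf{Origin of the components:} The regularizer in \eqref{eq:client} has the form used in \cite{flare}. However, our accumulator sums transmitted disagreements rather than unsent updates. It therefore acts as a multiplier in an augmented Lagrangian, as in \cite{feddyn}. Learning such a variable from compressed messages follows \cite{diana,randprox}. The PS takes an optimistic gradient step \cite{rs}. The separation between local computation and communication is inspired by \cite{lan,scaman}.\vspace{0.2cm}

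\noindent\textbf{The batch mode:} Private models are needed when $1/T<\delta<G^2/(N\sigma^2)$. Outside this range, compressed minibatch SGD is already optimal if its batch size is
\[
B=\big\lceil \sigma/(G\sqrt{N\delta})\big\rceil .
\]
This \emph{batch mode} runs $J=\lfloor T/(2B)\rfloor$ blocks of $2B$ rounds. In block $j$, each client averages $B$ subgradients at $w_j$ into $\hat g^i_j$, and then sends $B$ independent copies of $Q(\hat g^i_j)$. The PS averages the $NB$ decoded messages into $\hat g_j$ and sets $w_{j+1}=\Pi(w_j-\gamma\hat g_j)$. It outputs the mean of $w_0,\dots,w_J$.

\section{Convergence Analysis}

We make three assumptions, on the compressor, the losses and the moments. Write $g^i(x)$ for the oracle answer of client $i$ at $x$, and $m^i(x)=\E g^i(x)$. Every call to an oracle or to the compressor uses fresh, independent randomness.

\begin{assumption}\label{a1}
For some $\delta\in(0,1]$ and all $v\in\R^d$, $\E\|C(v)-v\|^2\le(1-\delta)\|v\|^2$.
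\end{assumption}
\begin{assumption}\label{a2}
For some $L\ge0$, all $i$ and all $x,y\in\W$, $F^i(y)\ge F^i(x)+\ip{m^i(x)}{y-x}-\frac L2\|y-x\|^2$.
\end{assumption}
\begin{assumption}\label{a3}
For some $0<G\le\sigma$, all $i$ and all $x\in\W$, $\|m^i(x)\|\le G$ and $\E\|g^i(x)\|^2\le\sigma^2$.
\end{assumption}

Assumption~\ref{a1} covers every deterministic compressor allowed in \cite{flare}. The convex case is $L=0$. The weakly convex case $L>0$ includes losses with $L$-Lipschitz gradients. Each $F^i$ is $G$-Lipschitz on $\W$, as one sees by applying Assumption~\ref{a2} along a fine subdivision of a segment.

We first recall the earlier convex bounds. For $N=1$ and $\|w_0-w^*\|\le D$, where $w^*$ is a minimizer, they have the form
\begin{equation}
\frac{D^2}{2\gamma(T+1)}+\gamma\sigma^2\Big(\frac12+\frac{2\sqrt{1-\delta}}{\delta\sqrt{1+p(\tau)}}\Big).
\label{eq:old}
\end{equation}
EC has $p(\tau)=0$ \cite{ef}. Theorem~1 of \cite{flare} has $p(\tau)=\Theta(1/\delta)$ when $\kappa=\gamma\tau\in(0,1)$ is fixed, and refers to a regularized loss that changes with $t$.

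The latter bound does not transfer to $F$. The recursion analyzed in \cite{flare} is
\[
y_t=\gamma g_t+(1-\kappa)A_t,\qquad w_{t+1}=w_t-C(y_t),\qquad A_{t+1}=y_t-C(y_t).
\]
Take $d=2$, Top-$1$, $w_0=0$ and $F(w)=\frac\kappa2|w^{(2)}-1|$, and add a random sign to the first coordinate of the subgradient. By induction, $|y^{(1)}_t|=\gamma$ and $|y_t^{(2)}|\le\gamma/2$. The second coordinate is never sent, so the error stays at $\kappa/2$. All bounds below concern $F$ itself.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1}--\ref{a3} hold with $L=0$. For all $N,T\ge1$, $\gamma,\tau>0$ and $u\in\W$, PACE satisfies
\begin{equation}
\E F(\hat w)-F(u)\le\frac{\|w_0-u\|^2}{2\gamma(T+1)}+\frac{\gamma\sigma^2}2+\frac1{T+1}\Big(\frac{\tau\nu}2\|w_0-u\|^2+\frac{2G^2}{\tau\delta}\Big).
\label{eq:t1}
\end{equation}
\end{theorem}
All proofs are in the Appendix.

Unlike in \eqref{eq:old}, the coefficient of $\gamma\sigma^2$ does not depend on $\delta$. The choices $\gamma=D/(\sigma\sqrt{T+1})$ and $\tau=2G/(D\sqrt{\nu\delta})$ give \eqref{eq:headline}. For $G=\sigma$ and $N\delta\le1$, the number of rounds that suffices for error $\epsilon D\sigma$ is thus
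\[
O\Big(\frac1{\epsilon^2}+\frac1{\sqrt N\delta\epsilon}\Big).
\]
The corresponding number is $O(1/(\delta\epsilon^2))$ in \cite{ef,safeef,yang}, and $O(1/(N\delta\epsilon^2))$ for unbiased compressed SGD.

If the compressors of different clients are correlated within a round, the proof remains valid with $\nu=1+1/\delta$. Hence the $\Omega(1/\sqrt{\delta T})$ bound of \cite{safeef} does not extend to the protocols of Section~\ref{sec:model}. Its hard instance gives all clients the same loss, which a client with a private model can minimize alone.

We next treat the whole parameter range.

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} hold with $L=0$. Use PACE if $1/T<\delta<G^2/(N\sigma^2)$, and the batch mode otherwise. For every $\lambda>0$, the parameters can be chosen so that, for all $u\in\W$,
\begin{equation}
\E F(\hat w)-F(u)\le\lambda\|w_0-u\|^2+8\psi(T)^2/\lambda .
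\label{eq:t2}
\end{equation}
In particular, if $\|w_0-w^*\|\le D$, an expected error of at most $6D\min\{G,\psi(T)\}$ is achievable.
\end{theorem}

\begin{theorem}\label{t3}
Fix $N\ge2$, $T\ge1$, $\delta\in(0,1]$, $D>0$ and $0<G\le\sigma$. Let $d$ be sufficiently large in terms of these parameters, and let $\W$ contain the ball of radius $D$ around $w_0$. There is a compressor satisfying Assumption~\ref{a1} with the following property. For every protocol there are losses and oracles satisfying Assumptions~\ref{a2} and~\ref{a3}, with $L=0$ and $\|w_0-w^*\|\le D$, such that
\[
\E F(\hat w)-F^*\ge\frac D{1100}\min\{G,\psi(T)\}.
\]
\end{theorem}

When $G=\sigma$, the order of the uncompressed error is preserved down to $\delta\asymp\min\{1/N,1/\sqrt{NT}\}$, and for large $T$ no further. When $\sigma\gg G$, an additional regime appears. If $\Neff=(\sigma/G)\sqrt{N\delta}$, the minimax error is of order
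\[
\min\Big\{DG,\ \frac{D\sqrt{G\sigma}}{(N\delta)^{1/4}\sqrt T}\Big\}.
\]
Thus the scaling $\delta^{-1/4}T^{-1/2}$ suggested by \eqref{eq:old} is the true one in an intermediate range. The leading term stops deteriorating once $\delta$ falls below $G^2/(N\sigma^2)$.

Theorem~\ref{t3} is a worst-case statement over compressors, as in \cite{huang,yang}, and its compressor is randomized. It is not a lower bound for Top-$K$ in particular.

\begin{theorem}\label{t4}
Let Assumptions~\ref{a1}--\ref{a3} hold with $L=0$, and let $F$ be $\mu$-strongly convex on $\W$. Restarting the method of Theorem~\ref{t2} achieves
\[
\E F(\hat w)-F^*=O\big(\min\{G,\psi(T)\}^2/\mu\big).
\]
For $N\ge2$, large $d$, and $\W$ the ball of radius $G/(2\mu)$ around $w_0$, no protocol improves on this by more than an absolute constant in the worst case.
\end{theorem}

This bound is at most of order $\sigma^2/(\mu T)+G^2/(\mu N\delta^2T^2)$, whereas the rate in \cite{yang} is $O(1/(\delta T))$.

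For $L>0$, define $P(w)=\arg\min_{y\in\W}\{F(y)+L\|y-w\|^2\}$ and $\mathcal G(w)=2L(w-P(w))$, the gradient of the Moreau envelope. If $\W=\R^d$ and $\nabla F$ is $L$-Lipschitz, then $\mathcal G(w)=\nabla F(P(w))$, and so $\|\nabla F(w)\|\le\frac32\|\mathcal G(w)\|$.

\begin{theorem}\label{t5}
Let Assumptions~\ref{a1}--\ref{a3} hold with $L>0$. Let $F(w_0)-F^*\le\Delta$ and $0<\epsilon\le\min\{G,\sqrt{L\Delta}\}$. Restarting the method of Theorem~\ref{t2} achieves $\E\|\mathcal G(\hat w)\|^2\le\epsilon^2$ with
\[
T=O\bigg(\frac{L\Delta}{\epsilon^2}\Big[\frac{\sigma^2}{\Neff\,\epsilon^2}+\frac1\delta\min\Big\{\frac{G^2}{N\epsilon^2},\frac G{\sqrt N\epsilon}\Big\}\Big]\bigg).
\]
\end{theorem}

For smooth losses, the tuned EC bound of \cite{ef} is $O(L\Delta(\sigma^2/\epsilon^4+\sigma/(\delta\epsilon^3)))$. Theorem~\ref{t5} removes smoothness and divides the compression term by $\sqrt N$. We do not claim that it is optimal, and sharper results exist under smoothness \cite{huang,efm}.

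\section{Conclusion}

Applying the regularizer to private models removes the sparsity ratio from the leading term of the convex bound. Together with a suitably batched compressed SGD, this attains the minimax error under independent contractive compression, for convex and for strongly convex losses. We leave open a matching lower bound for Top-$K$ with finite-precision entries, and the optimal rate for weakly convex losses.

\appendix[Proofs]

\subsection{Proof of Theorem~\ref{t1}}

\begin{lemma}\label{lQ}
The map \eqref{eq:Q} satisfies $\E Q(v)=v$ and $\E\|Q(v)\|^2\le\|v\|^2/\delta$.
\end{lemma}
\begin{proof}
Expanding Assumption~\ref{a1} gives $\E\|C(y)\|^2\le(2c(y)-\delta)\|y\|^2$. Thus $c(y)\ge\delta/2$, and the moment bound follows from $(2c-\delta)/c^2\le1/\delta$. If $O$ is orthogonal and $Ov=v$, then $UO$ has the same law as $U$, so $O^\top\E Q(v)=\E Q(v)$. Hence $\E Q(v)$ is a multiple of $v$. By the definition of $c$, $\E\ip{Q(v)}{v}=\|v\|^2$.
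\end{proof}

Rescaled random-$K$ sparsification has the same two properties, and we use no others. All second moments below are finite by induction on $t$. Put
\[
r^i_t=x^i_{t+1}-w_t,\qquad X^i=\sum_{t<T}r^i_t,\qquad V^i=\sum_{t<T}\E\|r^i_t\|^2 .
\]
Given everything that precedes compression in round $t$, the $S^i_t$ are independent with means $r^i_t$. Therefore
\begin{equation}
\E\|\bar S_t\|^2\le\E\|\bar r_t\|^2+\frac1{N^2\delta}\sum_i\E\|r^i_t\|^2\le\frac\nu N\sum_i\E\|r^i_t\|^2 .
\label{eq:S}
\end{equation}
This is the only use of independence across clients in this proof. Without it, Jensen's inequality gives the final bound with $\nu=1+1/\delta$.

\emph{Step 1: the private models.} The optimality condition of \eqref{eq:client} is
\[
\ip{g^i_t-\tau(A^i_t-r^i_t)+(x^i_{t+1}-x^i_t)/\gamma}{x^i_{t+1}-u}\le0 .
\]
Combine it with the three-point identity and with $\ip{g^i_t}{x^i_t-x^i_{t+1}}\le\frac\gamma2\|g^i_t\|^2+\frac1{2\gamma}\|x^i_t-x^i_{t+1}\|^2$. This yields
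\[
\ip{g^i_t}{x^i_t-u}\le\frac{\|x^i_t-u\|^2-\|x^i_{t+1}-u\|^2}{2\gamma}+\frac\gamma2\|g^i_t\|^2+\tau\ip{A^i_t-r^i_t}{x^i_{t+1}-u}.
\]
Take expectations, use Assumptions~\ref{a2} and~\ref{a3}, and sum over $t<T$. Then add the inequality
\[
F^i(x^i_T)-F^i(u)\le G\|x^i_T-u\|\le\frac{\|x^i_T-u\|^2}{2\gamma}+\frac{\gamma\sigma^2}2
\]
and average over $i$. We obtain
\begin{equation}
\avg\sum_{t=0}^T\E[F^i(x^i_t)-F^i(u)]\le\frac{\|w_0-u\|^2}{2\gamma}+\frac{\gamma\sigma^2(T+1)}2+\tau Z,
\label{eq:step1}
\end{equation}
where, since $x^i_{t+1}-u=r^i_t+(w_t-u)$,
\begin{equation}
Z=\avg\sum_{t<T}\E\ip{A^i_t}{r^i_t}-\bar V+\sum_{t<T}\E\ip{\bar A_t-\bar r_t}{w_t-u}.
\label{eq:Z}
\end{equation}

\emph{Step 2: the accumulators.} By Lemma~\ref{lQ},
\[
\E\|A^i_{t+1}\|^2\le\E\|A^i_t\|^2-\delta\,\E\ip{A^i_t}{r^i_t}+\frac\delta4\E\|r^i_t\|^2 .
\]
Summing gives $\sum_{t<T}\E\ip{A^i_t}{r^i_t}\le V^i/4-\E\|A^i_T\|^2/\delta$. Also,
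\[
X^i=-\frac2\delta A^i_T+\sum_{t<T}(r^i_t-S^i_t).
\]
The last sum consists of martingale differences, so its second moment is at most $V^i/\delta$. Hence $\frac\delta8\E\|X^i\|^2\le\E\|A^i_T\|^2/\delta+V^i/4$. It follows that
\begin{equation}
\sum_{t<T}\E\ip{A^i_t}{r^i_t}\le\frac{V^i}2-\frac\delta8\E\|X^i\|^2 .
\label{eq:step2}
\end{equation}

\emph{Step 3: the PS.} The two projections and Young's inequality give, respectively,
\begin{align*}
\ip{\bar A_t-\bar S_t}{z_{t+1}-u}&\le\tfrac\nu2\big(\|z_t-u\|^2-\|z_{t+1}-u\|^2-\|z_{t+1}-z_t\|^2\big),\\
\ip{\bar A_t}{w_t-z_{t+1}}&\le\tfrac\nu2\big(\|z_{t+1}-z_t\|^2-\|w_t-z_{t+1}\|^2\big),\\
-\ip{\bar S_t}{w_t-z_{t+1}}&\le\tfrac\nu2\|w_t-z_{t+1}\|^2+\tfrac1{2\nu}\|\bar S_t\|^2 .
\end{align*}
The left sides add up to $\ip{\bar A_t-\bar S_t}{w_t-u}$. In expectation, $\bar S_t$ may be replaced there by $\bar r_t$. Summing over $t$ and using \eqref{eq:S},
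\begin{equation}
\sum_{t<T}\E\ip{\bar A_t-\bar r_t}{w_t-u}\le\frac\nu2\|w_0-u\|^2+\frac{\bar V}2 .
\label{eq:step3}
\end{equation}

\emph{Step 4: the output.} When \eqref{eq:step2} and \eqref{eq:step3} are inserted in \eqref{eq:Z}, the terms in $\bar V$ cancel:
\begin{equation}
Z\le\frac\nu2\|w_0-u\|^2-\frac\delta{8N}\sum_i\E\|X^i\|^2 .
\label{eq:Z2}
\end{equation}
Since $x^i_0=w_0$, we have $\frac1{T+1}\sum_{t=0}^Tx^i_t-\hat w=X^i/(T+1)$. By convexity and the Lipschitz property,
\[
(T+1)F^i(\hat w)\le\sum_{t=0}^TF^i(x^i_t)+G\|X^i\|\le\sum_{t=0}^TF^i(x^i_t)+\frac{\tau\delta}8\|X^i\|^2+\frac{2G^2}{\tau\delta}.
\]
Average over $i$, take expectations, and apply \eqref{eq:step1} and \eqref{eq:Z2}. This proves \eqref{eq:t1}.\hfill$\square$

\subsection{Proof of Theorem~\ref{t2}}

\emph{Batch mode.} Given $w_j$, the vector $\hat g_j$ has mean $\frac1N\sum_im^i(w_j)$, and $\E\|\hat g^i_j\|^2\le G^2+\sigma^2/B$. By independence and Lemma~\ref{lQ},
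\[
\E\|\hat g_j\|^2\le\Gamma^2:=G^2+\frac{\sigma^2}{NB}+\frac{G^2+\sigma^2/B}{NB\delta}.
\]
The computation of Step~1, with $\tau=0$, bounds $\E F(\hat w)-F(u)$ by $\frac{\|w_0-u\|^2}{2\gamma(J+1)}+\frac{\gamma\Gamma^2}2$. This also holds for $J=0$. Take $\gamma=1/(2\lambda(J+1))$ and use $J+1\ge T/(2B)$. Then
\[
\E F(\hat w)-F(u)\le\lambda\|w_0-u\|^2+\frac{B\Gamma^2}{2\lambda T},\qquad
B\Gamma^2\le G^2+\frac{\sigma^2}N+\frac{2G\sigma}{\sqrt{N\delta}}+\frac{G^2}{N\delta},
\]
where the second inequality follows from the choice of $B$.

Suppose that $N\delta\ge G^2/\sigma^2$. Then $\sigma^2/\Neff=\max\{\sigma^2/N,G^2,G\sigma/\sqrt{N\delta}\}$ and $G^2/(N\delta)\le G\sigma/\sqrt{N\delta}$. Hence $B\Gamma^2\le5T\psi(T)^2$.

Suppose instead that $N\delta<G^2/\sigma^2$ and $\delta T\le1$. Then $G\le\sigma\le G/\sqrt{N\delta}$, so $B\Gamma^2\le5G^2/(N\delta)\le10T\psi(T)^2$. In both cases \eqref{eq:t2} holds.

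\emph{PACE.} In the remaining case, $\Neff=1$, $\nu\le2/(N\delta)$ and $1+\delta T\le2\delta T$. Take $\gamma=1/(\lambda(T+1))$ and $\tau=\lambda(T+1)/\nu$. The right side of \eqref{eq:t1} is then at most
\[
\lambda\|w_0-u\|^2+\frac1\lambda\Big(\frac{\sigma^2}{2T}+\frac{4G^2}{N\delta^2T^2}\Big)\le\lambda\|w_0-u\|^2+\frac{8\psi(T)^2}\lambda .
\]
Finally, $\lambda=\sqrt8\,\psi(T)/D$ gives error at most $6D\psi(T)$, while returning $w_0$ gives error at most $DG$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t3}}

We use two instances, one for each term of $\psi$. The first combines Nemirovski's function \cite{nem} with an oracle that is rarely informative, as in \cite{arjevani,intermittent}. The new step is to bound how fast information spreads through independent sparse links. The second combines the alternating chain of \cite{as} with the orthogonal copies of \cite{ws}. Hiding a chain by a random rotation is standard \cite{ws,dg}.

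\emph{Common setup.} Translate so that $w_0=0$. The compressor is $C(v)=bv$ with $b\sim\mathrm{Bernoulli}(\delta)$, which satisfies Assumption~\ref{a1}. Let $b^i_t$ be the coin of client $i$ in round $t$.

Let $v_1,\dots,v_q$ be a uniformly random orthonormal system. Put $a=D/\sqrt q$ and $w^*=a\sum_jv_j$, so that $\|w^*\|=D$. Each instance has a chain length $m$, and we set $\theta=a/(2m+2)$. The losses are
\[
F^i(w)=\max\{H^i(w),\,G(\|w\|-D)\},
\]
where $H^i\ge0$ is convex and $G/2$-Lipschitz, with $H^i(w^*)=0$. Thus $F^i$ is convex and $G$-Lipschitz, and $F^*=F(w^*)=0$. If $\|w\|>3D$, then $H^i(w)\le\frac G2(\|w\|+D)<G(\|w\|-D)$, and in particular $F(w)\ge2GD$.

The oracle returns $\xi^i_t/p$ times the subgradient of least norm, where the $\xi^i_t$ are independent $\mathrm{Bernoulli}(p)$ coins. Assumptions~\ref{a2} and~\ref{a3} hold if $G^2/\sigma^2\le p\le1$.

Fix all coins and the random string of the protocol. In an \emph{idealized run}, each query is answered with $H^i$ replaced by a truncation $\tilde H\le H^i$, specified below.

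\begin{lemma}\label{lH}
Suppose that the following hold in the idealized run.
\begin{itemize}
\item[(i)] Each query or output $y$ is a function of $\{v_j:j\in I_y\}$, where the index set $I_y$ is determined by the node, the round and the coins.
\item[(ii)] $\tilde H=H^i$ near a query $y$ whenever $|\ip{v_j}{y}|<\theta/2$ for all $j\notin I_y$.
\end{itemize}
Then, for large $d$, with probability at least $1/2$ the output of the true run satisfies either $\|\hat w\|>3D$, or $|\ip{v_j}{\hat w}|<\theta/2$ for all $j\notin I_{\hat w}$.
\end{lemma}
\begin{proof}
Given $\{v_j:j\in I_y\}$, every other $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d-q$. If $\|y\|\le3D$, the conditional mean of $\ip{v_j}{y}^2$ is at most $9D^2/(d-q)$. There are $NT+1$ points $y$. By Markov's inequality and a union bound, except with probability
\[
\frac{36(NT+1)qD^2}{\theta^2(d-q)},
\]
all of them with $\|y\|\le3D$ satisfy $|\ip{v_j}{y}|<\theta/2$ for all $j\notin I_y$. This probability is at most $1/2$ for large $d$.

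On the good event, every idealized answer equals the true answer. This follows from (ii) if $\|y\|\le3D$. Otherwise both losses equal $G(\|\cdot\|-D)$ near $y$. By induction over the rounds, the two runs coincide.
\end{proof}

\emph{First instance.} Let $p=G^2/\sigma^2$ and $q=m=\lfloor6p\Neff T\rfloor+1$. Give every client
\[
H^i(w)=\frac G2\max\Big\{0,\ \max_{1\le j\le m}\big(a-\ip{v_j}{w}-j\theta\big)\Big\}.
\]
Define levels $k^i_t$, with index $0$ for the PS. All levels start at zero and evolve by
\[
\tilde k^i_t=k^i_t+\xi^i_t,\qquad
k^0_{t+1}=\max\big(\{k^0_t\}\cup\{\tilde k^i_t:b^i_t=1\}\big),\qquad
k^i_{t+1}=\max\{\tilde k^i_t,k^0_{t+1}\}.
\]
The truncation for client $i$ in round $t$ keeps the terms $j\le k^i_t+1$. An answer vanishes if $\xi^i_t=0$, and an upload vanishes if $b^i_t=0$. By induction, everything that node $i$ has seen before the queries of round $t$ depends only on the $v_j$ with $j\le k^i_t$. This gives (i). If $|\ip{v_j}{y}|<\theta/2$ for all $j>k^i_t$, each dropped term is strictly smaller than term $k^i_t+1$. This gives (ii).

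We now bound $\E k^0_T$, where the expectation is over the coins. Let $n=\max\{1,\min\{N,\sqrt{N\delta/p}\}\}$ and
\[
\Psi_t=2^{k^0_t}+\frac nN\sum_{i=1}^N\big(2^{k^i_t}-2^{k^0_t}\big).
\]
Each summand is nonnegative, and $\Psi_0=1$. Define $\tilde\Psi_t$ in the same way, with $\tilde k^i_t$ in place of $k^i_t$ for $i\ge1$. Given the earlier rounds, the expected value of $\tilde\Psi_t-\Psi_t$ is $\frac{np}N\sum_i2^{k^i_t}$. This is at most $np\Psi_t$, because $n\ge1$.

For the uploads, put $e^i=2^{\tilde k^i_t}-2^{k^0_t}\ge0$. Then
\[
2^{k^0_{t+1}}\le2^{k^0_t}+\sum_ib^i_te^i,\qquad 2^{k^i_{t+1}}-2^{k^0_{t+1}}\le(1-b^i_t)e^i .
\]
Given also the oracle coins of round $t$, the expected value of $\Psi_{t+1}-\tilde\Psi_t$ is therefore at most
\[
\delta\Big(1-\frac nN\Big)\sum_ie^i\le\frac{\delta(N-n)}n\tilde\Psi_t\le np\,\tilde\Psi_t .
\]
The last inequality holds because either $n=N$ or $n^2\ge N\delta/p$.

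Consequently $\E2^{k^0_T}\le\E\Psi_T\le\exp(2npT)$, and Jensen's inequality gives $\E k^0_T\le3npT$. Since also $k^0_T\le T$ and $\Neff=\min\{n,1/p\}$, we get $\E k^0_T\le3p\Neff T$. By Markov's inequality, $k^0_T<m$ with probability at least $1/2$.

Lemma~\ref{lH} now shows that, with probability at least $1/4$, $F(\hat w)\ge\frac G2(a-(m+1)\theta)=Ga/4$. Therefore
\begin{equation}
\E F(\hat w)\ge\frac{GD}{16\sqrt m}\ge\frac D{43}\min\Big\{G,\frac\sigma{\sqrt{\Neff T}}\Big\}.
\label{eq:lb1}
\end{equation}

\emph{Second instance.} Now let $p=1$ and
\[
n=\min\big\{N,\max\{2,\lceil1/(\delta T)\rceil\}\big\},\qquad M=\lfloor N/n\rfloor,\qquad m=\lfloor2n\delta T\rfloor+1,\qquad q=Mm .
\]
Form $M$ groups of $n$ clients, and note that $Mn\ge N/2$. The remaining clients get $H^i=0$. Split each group into an odd class and an even class, each with at least $n/3$ members.

Index the vectors as $v_{\ell,j}$, with $\ell\le M$ and $j\le m$. Put $s_{\ell,0}=a$, $s_{\ell,j}=\ip{v_{\ell,j}}{w}$, and
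\[
\phi_{\ell,j}(w)=\max\{0,\ s_{\ell,j-1}-s_{\ell,j}-\theta\}.
\]
A client in group $\ell$ gets $H^i=\frac G3\big(\sum_j\phi_{\ell,j}^2\big)^{1/2}$, where $j$ runs over the indices with the parity of its class. This function is convex and vanishes at $w^*$. The linear forms that it involves are orthogonal and have norm at most $\sqrt2$. Its Lipschitz constant is thus at most $\sqrt2G/3\le G/2$.

Say that group $\ell$ is in phase $k_\ell$ if exactly $k_\ell-1$ earlier rounds had $b^i_t=1$ for some member $i$. The truncation keeps the terms $j\le k_\ell$. We claim that the view of the PS depends only on the vectors $v_{\ell,j}$ with $j<k_\ell$, over all groups. A client of group $\ell$ may depend in addition on $v_{\ell,k_\ell}$, but only if its class has the parity of $k_\ell$. Indeed, truncated answers and broadcasts preserve these statements. A successful upload from group $\ell$ can add only $v_{\ell,k_\ell}$ to the set of the PS, and it increases $k_\ell$ by one. This gives (i).

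For a client with the parity of $k_\ell$, the dropped terms have $j\ge k_\ell+2$. For the other clients, they have $j\ge k_\ell+1$. In both cases, neither $(\ell,j-1)$ nor $(\ell,j)$ belongs to $I_y$. Under the hypothesis of (ii), $s_{\ell,j-1}-s_{\ell,j}-\theta<0$, so the term vanishes near $y$. This gives (ii).

Call a group \emph{unfinished} if fewer than $m$ rounds contain a successful upload from it. The expected number of such rounds is at most $n\delta T$, so each group is unfinished with probability at least $1/2$. Suppose that the event of Lemma~\ref{lH} holds and $\|\hat w\|\le3D$. Then each unfinished group satisfies
\[
\sum_{j=1}^m\phi_{\ell,j}(\hat w)\ge a-s_{\ell,m}-m\theta\ge\frac a2,
\qquad\text{so}\qquad
\Big(\sum_{j=1}^m\phi_{\ell,j}(\hat w)^2\Big)^{1/2}\ge\frac a{2\sqrt m}.
\]
The losses of its members therefore add up to at least $nGa/(18\sqrt m)$. Thus $F(\hat w)$ is at least $nGa/(18N\sqrt m)$ times the number of unfinished groups. This is also true if $\|\hat w\|>3D$, since then $F(\hat w)\ge2GD$. Taking expectations,
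\[
\E F(\hat w)\ge\frac{Mn}{4N}\cdot\frac{GD}{18m\sqrt M}\ge\frac{GD\sqrt{n/N}}{144(1+2n\delta T)} .
\]
If $\delta T\ge1$, then $n=2$ and $1+2n\delta T\le5\delta T$. If $\delta T<1$, then $n\delta T\le2$ and $n/N\ge\min\{1,1/(N\delta T)\}$. In both cases,
\begin{equation}
\E F(\hat w)\ge\frac D{720}\min\Big\{G,\frac G{\sqrt{N\delta T(1+\delta T)}}\Big\}.
\label{eq:lb2}
\end{equation}

The larger of the bounds \eqref{eq:lb1} and \eqref{eq:lb2} is at least $D\min\{G,\psi(T)\}/(720\sqrt2)$. It holds on average over the orthonormal system, and hence for some fixed system.\hfill$\square$

\subsection{Proof of Theorem~\ref{t4}}

We use restarts of doubling length, as in \cite{hk}. From $\frac\mu2\|w-w^*\|^2\le F(w)-F^*\le G\|w-w^*\|$, the point $w_0$ has error at most $2G^2/\mu$. By \eqref{eq:psi}, $\psi$ is decreasing, $\psi(1)\ge G$, and $\psi(n)^2\le4\psi(2n)^2$.

We claim that, for each power of two $n$, an expected error $e_n\le1024\psi(n)^2/\mu$ is achievable in $n$ rounds. For $n=1$, return $w_0$. Given the output for $n$, run the method of Theorem~\ref{t2} from it for $n$ more rounds, with $\lambda=\mu/16$. Then
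\[
e_{2n}\le\frac{e_n}8+\frac{128\psi(n)^2}\mu\le\frac{256\psi(n)^2}\mu\le\frac{1024\psi(2n)^2}\mu .
\]
Rounding $T$ down to a power of two costs a factor of at most four. If $\psi(T)>G$, return $w_0$ instead. This proves the upper bound.

For the lower bound, take $w_0=0$, $\Lambda=\min\{G,\psi(T)\}/2200$ and $D=\Lambda/\mu\le G/(2\mu)$. Use the instances of Theorem~\ref{t3} with parameters $(G/2,\sigma/2)$, for which $\psi$ is halved. Add $\frac\mu2\|w\|^2$ to each loss and $\mu w$ to each oracle answer. Assumption~\ref{a3} then holds on $\W$ with $(G,\sigma)$.

The added term is known, so a protocol for the new problem is also a protocol for the old one. On some instance, its expected old loss is at least $D\Lambda$. The new optimal value is at most $\mu D^2/2$. The new error is thus at least $D\Lambda-\mu D^2/2=\Lambda^2/(2\mu)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t5}}

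We use the proximally guided scheme of \cite{davis}. For a center $y\in\W$, the function $\Phi=F+L\|\cdot-y\|^2$ is $L$-strongly convex, with minimizer $P=P(y)$. Hence
\begin{equation}
\Phi(P)+\frac L2\|y-P\|^2\le\Phi(y)=F(y).
\label{eq:prox}
\end{equation}
Since $F$ is $G$-Lipschitz, this implies $\|y-P\|\le G/L$.

Restrict the domain to $\{w\in\W:\|w-y\|\le G/L\}$. There, the losses $F^i+L\|\cdot-y\|^2$ with oracles $g^i(x)+2L(x-y)$ are convex and satisfy our assumptions with parameters $(3G,3\sigma)$. This multiplies $\psi$ by three. Run the method of Theorem~\ref{t2} from $y$ for $n$ rounds with $\lambda=L/4$, and call the output $y^+$. By \eqref{eq:t2} with $u=P$, and by \eqref{eq:prox},
\[
\E F(y^+)\le\E\Phi(y^+)\le\Phi(P)+\frac L4\|y-P\|^2+\frac{288\psi(n)^2}L
\le F(y)-\frac{\|\mathcal G(y)\|^2}{16L}+\frac{288\psi(n)^2}L .
\]
Repeat this $J$ times, starting from $y_0=w_0$, and choose $\hat w$ uniformly from $y_0,\dots,y_{J-1}$. Telescoping gives
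\[
\E\|\mathcal G(\hat w)\|^2\le\frac{16L\Delta}J+4608\,\psi(n)^2,\qquad
\psi(n)^2\le\frac{\sigma^2}{\Neff n}+\min\Big\{\frac{G^2}{N\delta n},\frac{G^2}{N\delta^2n^2}\Big\}.
\]
Take $J=\lceil32L\Delta/\epsilon^2\rceil$, and let $n$ be a sufficiently large constant times the bracket in Theorem~\ref{t5}, rounded up. The bracket and $L\Delta/\epsilon^2$ are both at least one, so rounding affects only constants. Then $\E\|\mathcal G(\hat w)\|^2\le\epsilon^2$ with $T=Jn$.\hfill$\square$

\end{document}
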